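# Certifying the Whole Cost-Violation Plot

Claude

*Autonomous unpublished manuscript*

### A FIRST-PASSAGE BOUND FOR CONVEX MIN-MAX DESIGN

A min-max design computed from $N$ independent scenarios becomes cheaper when some scenarios are discarded. If their number $k\le\bar k$ is chosen after seeing the results, the risk guarantee must hold for all $k$ together. For costs that are convex in $d$ design variables and have unique minimizers, Garatti and Campi [1] obtain such a guarantee by adding up $\bar k+1$ separate bounds. This article replaces their sum by a first-passage formula, valid under the same assumptions and for every removal rule. For $\bar k\ge1$, the formula gives strictly smaller risk bounds at every $k$. It is also asymptotically optimal among guarantees that cover all removal rules, in the two regimes described next.

Fix $d\ge1$. First, let the confidence be fixed and let $k\to\infty$ with $k/N\to\gamma<1$. The margin that [1] adds to the empirical violation $k/N$ is asymptotically at least $\sqrt{d+1}$ times $N^{-1}\sqrt{2(1-\gamma)k\ln k}$. Here the constant is lowered to $\sqrt d$, which cannot be improved even for a single $k$. Second, consider risk bounds of at most $1/(d+1)$, with $\bar k+d\le N/2$. The formula then equals the worst-case probability of a wrong certificate up to a factor $1+o(1)$, whenever its value tends to zero faster than every power of $1/(\bar k+2)$.

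The first part of the article explains the idea and its relation to earlier work. The second part states the results and the resulting algorithm. An example and the proofs follow.

## PRINCIPLES

Let $\ell(\theta,\delta)$ be a real-valued cost, where $\theta\in\mathbb R^d$, $d\ge1$, is the design variable and $\delta\in\Delta$ is random with law $\Pr$. The variable robustness control (VRC) algorithm of [1] draws independent scenarios $\delta_1,\dots,\delta_N$, minimizes the largest cost, and then removes scenarios greedily. For $k=0,\dots,\bar k$, it returns a pair $(\theta_k^*,\ell_k^*)$ whose cost limit is exceeded by exactly $k$ scenarios. It also returns a bound $\varepsilon_k$ on the probability that a new scenario exceeds this limit. The graphs of $\ell_k^*$ and $\varepsilon_k$ form the cost-violation plot.

### The Level-by-Level Approach

Write

$$
B_{n,j}(\epsilon)=\sum_{i=0}^{j}\binom ni\epsilon^i(1-\epsilon)^{n-i}. \tag{1}
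$$

For one prescribed $k$, the sampling-and-discarding theorem [2] bounds the probability that the risk exceeds $\epsilon$ by

$$
\binom{k+d}{k}B_{N,k+d}(\epsilon). \tag{2}
$$

Theorem 1 of [1] chooses $\varepsilon_k$ so that (2) equals $\beta/(\bar k+1)$. A union bound then certifies the whole plot with confidence $1-\beta$.

### The First-Passage Approach

The union bound counts the same failure many times, because a design with an unusually large risk tends to have neighbors with the same defect. It suffices to count a faulty design when all designs that violate fewer scenarios are correctly certified.

To exploit this, start from a design and put its discarded scenarios back one at a time, always choosing the one that raises the cost least. The designs obtained in this way need not have nested violation sets. However, their violation sets *contain* a nested family whose probabilities behave like uniform order statistics. The requirement that all these designs be correctly certified thus becomes a classical boundary-crossing event, whose probability can be computed exactly.

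### A Clarifying Remark

The upper bounds below apply to the greedy procedure of [1] and to every other removal rule. The lower bounds concern this whole class of rules, and they let the rule depend on the problem. They do not assert that the greedy procedure itself attains the worst case.

### Some Bibliographical Notes

The bound without removal is due to Campi and Garatti [3], and (2) is proved in [2] and [4]. Romao, Papachristodoulou, and Margellos [5] eliminate the prefactor in (2) for a particular scheme that removes whole support sets. Their theorem does not cover greedy or arbitrary removal. Expected violations under arbitrary removal are studied in [6], and compression bounds with discarding in [7]. Calafiore [8] gives recent bounds for optimal and sequential discarding.

Uniform order statistics already provide simultaneous guarantees for a *single* decision, across cost levels [9], observed complexities [8], and nested tests [10]. In the present problem the decision changes with $k$, and the violation sets are not nested. To my knowledge, the theorem of [1] has remained the best available simultaneous guarantee for arbitrary removal under Assumptions 1 and 2 below.

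Several ideas in the proofs are borrowed. Putting back the cheapest violated constraint is Matoušek's device for connecting the bases of an LP-type problem [11]. Removing degeneracy by a random perturbation follows the spirit of [3]. The explicit bound uses Robbins's method of mixtures [12]. Lemma 3 is a binomial counterpart of the restricted hypercontractivity of Nourdin, Peccati, and Yang [13]. Lower bounds built from many independent candidates also appear in sample compression [14].

## ALGORITHMS

The assumptions are those of [1]. As usual, $\ell$ is measurable in $\delta$.

**Assumption 1 (Convexity).** Each function $\ell(\cdot,\delta)$ is convex.

**Assumption 2.** For each nonempty finite list $G$ of elements of $\Delta$, the problem

$$
\min_{\theta\in\mathbb R^d}\ \max_{\delta\in G}\ \ell(\theta,\delta) \tag{3}
$$

has exactly one minimizer $\theta_G$. Its optimal value is denoted by $\ell_G$.

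**Definition 1 (Designs and Levels).** The *violation set* of $G$ is $A(G)=\{\delta:\ell(\theta_G,\delta)>\ell_G\}$, and its *risk* is $V(G)=\Pr A(G)$. A *design* is a pair $(\theta_G,\ell_G)$, where $G$ is a nonempty sublist of $\delta_1,\dots,\delta_N$. Its *level* is the number of indices $i$ with $\delta_i\in A(G)$.

The $k$th output of VRC is a design of level $k$. Throughout, $0\le\bar k\le N-d-1$. A *curve* is a deterministic sequence $0<\varepsilon_0\le\dots\le\varepsilon_{\bar k}\le1$. It *fails* on a sample if some design of some level $k\le\bar k$ has risk larger than $\varepsilon_k$.

### The First-Passage Bound

Let $U_{(1)}\le\dots\le U_{(k)}$ be the order statistics of $k$ independent uniform variables on $[0,1]$. Put $c_0=1$ and

$$
c_k=\mathbb P\{U_{(j+1)}\le\varepsilon_j\text{ for }j=0,\dots,k-1\}. \tag{4}
$$

**Theorem 1.** *Under Assumptions 1 and 2, a curve $\varepsilon$ fails with probability at most*

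$$
\Psi(\varepsilon):=\sum_{k=0}^{\bar k}\binom Nk\,c_k\,B_{N-k,d}(\varepsilon_k). \tag{5}
$$

*In particular, if $\Psi(\varepsilon)\le\beta$, then with probability at least $1-\beta$ the risk of $(\theta_k^*,\ell_k^*)$ is at most $\varepsilon_k$ for every $k\le\bar k$.*

No nondegeneracy is assumed. The coefficients satisfy Bolshev's recursion

$$
c_k=1-\sum_{j=0}^{k-1}\binom kj c_j(1-\varepsilon_j)^{k-j}. \tag{6}
$$

Numerically stable alternatives to (6) are discussed in [15].

### The Calibrated Variable Robustness Control Algorithm

For $b\in(0,1)$, let $\varepsilon_k(b)\in(0,1)$ solve

$$
\binom{k+d}{k}B_{N,k+d}(\varepsilon_k(b))=b. \tag{7}
$$

This number increases with $k$ and decreases strictly with $b$. The curve of [1] is $\varepsilon(\beta/(\bar k+1))$. Theorem 1 permits a larger value of $b$, as in Table 1.

**TABLE 1. Calibrated VRC algorithm, with inputs $N$, $\bar k$, and $\beta\in(0,1)$.**

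| Step | Action |
|---|---|
| 1 | Using (5)–(7), find the largest $b^*\in(0,\beta]$ such that $\Psi(\varepsilon(b^*))\le\beta$. Any other $b$ that passes this test is also valid. |
| 2 | Draw the scenarios and run any removal procedure, for example that of [1]. |
| 3 | Report the bound $\varepsilon_k(b^*)$ with each design of level $k\le\bar k$. |

**Corollary 1.** *Under Assumptions 1 and 2, the bounds of Table 1 hold together with probability at least $1-\beta$. Moreover:*

*(a) If $\bar k\ge1$, then $b^*>\beta/(\bar k+1)$. Every reported bound is therefore strictly smaller than the corresponding bound of [1].*

*(b) There is a number $k_0(d,\beta)$ such that $b^*\ge(\ln\bar k)^{-4}$ whenever $\bar k\ge k_0(d,\beta)$, whatever the value of $N$.*

Theorem 1 also sharpens the single-level bound (2).

**Corollary 2.** *Let Assumptions 1 and 2 hold, with $1\le k\le N-d-1$ and $\epsilon\in(0,1)$. The probability that some design of level at most $k$ has risk above $\epsilon$ is at most*

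$$
\sum_{m=0}^{k+d}w_m\binom Nm\epsilon^m(1-\epsilon)^{N-m},
\qquad
w_m=\sum_{i=\max\{0,m-k\}}^{\min\{d,m\}}\binom mi . \tag{8}
$$

*This is strictly smaller than (2).*

### An Explicit Version

Let $D(x\|p)=x\ln\frac xp+(1-x)\ln\frac{1-x}{1-p}$, with $D(x\|1)=\infty$ for $x<1$. Define

$$
H_k=d\Big[1+\ln\frac{d+k}{d}\Big],\qquad
g_k=\ln\frac1\beta+H_k,\qquad
h_k=g_k+3\ln g_k+5. \tag{9}
$$

**Theorem 2.** *Let $\beta\in(0,1)$. A curve satisfies $\Psi(\varepsilon)\le\beta$ if, for every $k\le\bar k$,*

$$
\varepsilon_k>\frac{k+d}{N}
\quad\text{and}\quad
N\,D\Big(\frac{k+d}{N}\,\Big\|\,\varepsilon_k\Big)\ge h_k. \tag{10}
$$

*One such curve is*

$$
\varepsilon_k=\min\Big\{1,\ \frac kN+\frac{d+h_k+\sqrt{h_k^2+2(d+k)h_k}}{N}\Big\}. \tag{11}
$$

Formula (11) has the form of [1, eq. (13)], which uses $g_k+\ln(\bar k+1)$ in place of $h_k$. The dependence on $\bar k$ has disappeared, so all levels up to $N-d-1$ are covered at once. The constants in (9) are not optimized, and (11) improves on the explicit formula of [1] only when $\bar k+1>e^5g_k^3$. For smaller $\bar k$, Table 1 should be used.

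### Further Comments on $\varepsilon_k$

#### Optimality at High Confidence

Let $P^*(\varepsilon)$ be the supremum of the failure probability over all $\Delta$, $\Pr$, and $\ell$ that satisfy Assumptions 1 and 2 with $d$ design variables.

**Theorem 3.** *Let $\bar k+d\le N/2$. Let $\varepsilon$ be any curve with $\varepsilon_{\bar k}\le1/(d+1)$ and $\Lambda:=\ln(1/\Psi(\varepsilon))\ge4$. Then*

$$
\Big(1-15d(d+1)\frac{\ln(\bar k+\Lambda)}{\Lambda}\Big)\Psi(\varepsilon)\ \le\ P^*(\varepsilon)\ \le\ \Psi(\varepsilon). \tag{12}
$$

For fixed $d$, it follows that $P^*/\Psi\to1$ as $\Lambda/\ln(\bar k+2)\to\infty$, uniformly over these values of $N$ and these curves.

#### Optimality at Fixed Confidence

**Theorem 4.** *Fix $d\ge1$ and $\beta\in(0,1)$. Let $k\to\infty$, with $k/N\to\gamma\in[0,1)$ and $k\le\bar k\le N-d-1$. Put $\omega=\sqrt{2(1-\gamma)k\ln k}$.*

*(a) The curve of [1] satisfies $N\varepsilon_k\ge k+(\sqrt{d+1}-o(1))\,\omega$.*

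*(b) The curve defined by equality in (10) satisfies $N\varepsilon_k=k+(\sqrt d+o(1))\,\omega$. So does the curve of Table 1, provided that $\ln\ln\bar k=o(\ln k)$.*

*(c) For each $\zeta<\sqrt d$, there is a sequence of problems satisfying Assumptions 1 and 2 in which, with probability tending to one, some design of level exactly $k$ has risk above $(k+\zeta\omega)/N$.*

To first order, therefore, choosing $k$ after seeing the plot costs nothing compared with fixing it in advance. For a given problem size, the reduction of $\varepsilon_k$ is modest when $\ln(\bar k+1)$ is small compared with $g_k$.

## AN EXAMPLE

Suppose that the curve is affine, $\varepsilon_k=\varepsilon_0+\alpha k$. Abel's identity

$$
\sum_{j=0}^k\binom kj\varepsilon_0(\varepsilon_0+\alpha j)^{j-1}(1-\varepsilon_0-\alpha j)^{k-j}=1
$$

and (6) give $c_k=\varepsilon_0\varepsilon_k^{k-1}$. Hence

$$
\Psi(\varepsilon)=\sum_{k=0}^{\bar k}\frac{\varepsilon_0}{\varepsilon_k}\binom Nk\varepsilon_k^k\,B_{N-k,d}(\varepsilon_k).
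$$

Setting $d=0$ and $\alpha=1/N$ in this expression produces the terms of the Birnbaum–Tingey formula for the one-sided Kolmogorov–Smirnov statistic [16].

By (20) below, the $k$th term is at most $\varepsilon_0/\varepsilon_k$ times the amount (2) charged by the union bound. If the curve starts at $0.5\%$, for instance, a level at which it has reached $2.5\%$ uses at most one fifth of that amount.

## PROOFS

### Preliminaries

The proofs use the bound without removal. Under Assumptions 1 and 2, a list $G$ of $n>d$ independent scenarios satisfies

$$
\mathbb P\{V(G)>\epsilon\}\le B_{n,d}(\epsilon). \tag{13}
$$

This is [3, Theorem 1] for the epigraph form of (3), as stated in [1, eq. (30)].

Let $\Phi$ be the standard normal distribution function. For $1\le j<n$ and $0<p<1$,

$$
\Phi\Big(\operatorname{sgn}\big(\tfrac jn-p\big)\sqrt{2nD\big(\tfrac jn\big\|p\big)}\Big)\le B_{n,j}(p),
\qquad
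B_{n,j}(p)\le e^{-nD(\frac jn\|p)}\ \text{ if }\tfrac jn\le p. \tag{14}
$$

The first inequality is due to Zubkov and Serov [17], and the second is Chernoff's bound. For $x\le p$, one also has the standard estimates

$$
\frac{(p-x)^2}{2p}\le D(x\|p)\le\frac{(p-x)^2}{p(1-p)}. \tag{15}
$$

Write $G+z$ for the list $G$ with $z$ appended. Optimal values cannot decrease when scenarios are added, and uniqueness gives

$$
z\notin A(G)\ \Rightarrow\ (\theta_{G+z},\ell_{G+z})=(\theta_G,\ell_G),
\qquad
z\in A(G)\ \Rightarrow\ \ell_{G+z}>\ell_G. \tag{16}
$$

In particular, a design of level $k$ solves (3) for the $N-k$ scenarios that it does not violate.

Finally, let $Y(t)$ count the points in $[0,t]$ among $n>\bar k$ independent uniform points. Let $\tau$ be the first $k\le\bar k$ with $Y(\varepsilon_k)\le k$, and put $\tau=\infty$ if there is none. The event $\tau=k$ means that $k$ of the points satisfy the inequalities in (4) and all the others exceed $\varepsilon_k$. Thus

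$$
\mathbb P\{\tau=k\}=\binom nk c_k(1-\varepsilon_k)^{n-k}. \tag{17}
$$

Taking $n=k$ and truncating the curve at level $k-1$ gives (6).

### Proof of Theorem 1

Say that the problem has *no ties* if

$$
\Pr\{z\in A(G):\ell_{G+z}=t\}=0
$$

for every nonempty finite list $G$ and every real $t$. This case is treated first.

For $a\in[0,1]$, let $C_k(a)$ be the probability in (4) with the extra requirement $U_{(k)}\le a$, and let $C_0=1$. Then $C_k(a)\le c_k$. Conditioning on the largest point gives

$$
C_k(a)=k\int_0^{\min\{a,\varepsilon_{k-1}\}}C_{k-1}(t)\,\mathrm dt. \tag{18}
$$

**Lemma 1.** *Suppose that there are no ties. Fix a nonempty finite list $G$ and a measurable set $A\subseteq A(G)$. Draw independent scenarios $z_1,\dots,z_k$, where $k\le\bar k$. For $J\subseteq\{1,\dots,k\}$, let $G_J$ consist of $G$ and the $z_i$ with $i\notin J$. Let $E_k(G,A)$ be the event that*

*(i) all the $z_i$ belong to $A$, and*

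*(ii) $V(G_J)\le\varepsilon_{|J|}$ for every proper subset $J$ such that $z_j\in A(G_J)$ for all $j\in J$.*

*Then $\mathbb P\,E_k(G,A)\le C_k(\Pr A)$.*

*Proof.* The case $k=0$ is trivial, so let $k\ge1$ and argue by induction. For $z\in A$, put

$$
A_z=\{z'\in A:\ell_{G+z'}>\ell_{G+z}\}.
$$

If $z'\notin A(G+z)$, then (16) gives $\ell_{G+z'}\le\ell_{G+z+z'}=\ell_{G+z}$. Therefore $A_z\subseteq A(G+z)$. Since there are no ties, the map $z\mapsto\Pr A_z$ carries the restriction of $\Pr$ to $A$ onto Lebesgue measure on $[0,\Pr A]$.

On (i), almost surely exactly one index minimizes $\ell_{G+z_i}$. By symmetry, at the price of a factor $k$, assume that this index is $k$, and write $z=z_k$. Then $z_1,\dots,z_{k-1}\in A_z\subseteq A(G+z)$. Condition (ii) with $J=\{1,\dots,k-1\}$ yields

$$
\Pr A_z\le V(G+z)\le\varepsilon_{k-1}.
$$

Condition (ii) for the proper subsets of $\{1,\dots,k-1\}$ shows that $z_1,\dots,z_{k-1}$ realize the event $E_{k-1}(G+z,A_z)$. By independence and the induction hypothesis,

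$$
\mathbb P\,E_k(G,A)\le k\int_A\mathbf 1\{\Pr A_z\le\varepsilon_{k-1}\}\,C_{k-1}(\Pr A_z)\,\Pr(\mathrm dz).
$$

The right-hand side equals $C_k(\Pr A)$ by (18). ∎

*The case without ties.* If the curve fails, choose a faulty design whose level $k$ is as small as possible. Let $I$ index the $k$ scenarios that it violates, and let $G$ be the list of the others. Then $V(G)>\varepsilon_k$.

Moreover, the scenarios indexed by $I$ realize $E_k(G,A(G))$. Indeed, each set $J$ in (ii) defines a design of level $|J|<k$, and that design is not faulty.

For a fixed $I$, condition on $G$ and apply Lemma 1, and then apply (13). The two requirements hold together with probability at most $c_kB_{N-k,d}(\varepsilon_k)$. Summing over $I$ and $k$ gives (5).

*Removing ties.* Attach to each scenario an independent uniform variable $u\in[0,1]$. For $\sigma>0$, define

$$
\ell^\sigma(\theta,(\delta,u))=\ell(\theta,\delta)+\sigma\|\theta\|^2+\sigma u. \tag{19}
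$$

This cost is strongly convex, so it satisfies Assumptions 1 and 2.

It also has no ties. Fix a list $G$ for the perturbed problem and a value of $\delta$. Suppose that $u<u'$, that both $(\delta,u)$ and $(\delta,u')$ lie in $A(G)$, and that appending either one gives the same optimal value $t$. By (16), $t>\ell_G$. At the minimizer $\theta'$ for $G+(\delta,u')$, the costs in $G$ are at most $t$, and the cost of $(\delta,u)$ is strictly below $t$. Moving slightly from $\theta'$ toward $\theta_G$ makes all these costs strictly smaller than $t$, by convexity and continuity. This contradicts the optimality of $t$ for $G+(\delta,u)$. Hence each $\delta$ admits at most one $u$ giving the value $t$, and Fubini's theorem proves the claim.

Now fix a sample on which the curve fails for the original problem. Take a faulty design of level $k$, and let $G$ list the $N-k$ scenarios that it does not violate. As $\sigma\to0$, the perturbed objective for $G$ converges locally uniformly to the original one. On each sphere centered at $\theta_G$, the minimum of the original objective is strictly larger than $\ell_G$. Convexity therefore forces the perturbed minimizer and value to converge to $(\theta_G,\ell_G)$.

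Violation is a strict inequality between continuous functions. Thus every $\delta\in A(G)$, with any label $u$, belongs to the perturbed violation set for all small $\sigma$. The perturbed design consequently has level $k$ for small $\sigma$, and by Fatou's lemma its risk exceeds $\varepsilon_k$ for small $\sigma$.

So the curve fails for the problem with $\sigma=1/m$ for all large $m$. Each of these failures has probability at most $\Psi(\varepsilon)$. A second application of Fatou's lemma completes the proof. ∎

### Proof of Theorem 2

Multiplying the curve by $x\in(0,1]$ multiplies $c_k$ by $x^k$. Equation (17), with $n=N$, therefore gives

$$
\sum_{k=0}^{\bar k}\binom Nk c_k\,x^k(1-x\varepsilon_k)^{N-k}\le1 .
$$

The function

$$
\nu(x)=\frac{2}{(1-x)\big(2+\ln\frac1{1-x}\big)^2}
$$

is a nondecreasing probability density on $(0,1)$. Terms of (5) with $\varepsilon_k=1$ vanish. For the other terms with $k\ge1$, put

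$$
R_k(x)=\frac{x^k(1-x\varepsilon_k)^{N-k}}{B_{N-k,d}(\varepsilon_k)}.
$$

It suffices to prove that $\int_0^1R_k\nu\ge2/\beta$. Integrating the first display against $\nu$ then bounds the sum of these terms by $\beta/2$, while the term with $k=0$ is at most $e^{-h_0}\le\beta/2$ by (14).

Write $\epsilon=\varepsilon_k$, and set

$$
x_0=\frac{k}{N\epsilon}<x_1=\frac{k}{k+d},
\qquad
H'=k\ln\frac{k+d}{k}+d\ln\frac{k+d}{d}\le H_k .
$$

Markov's inequality gives $B_{N-k,d}(\epsilon)\le(1-x_1)^{-d}(1-x_1\epsilon)^{N-k}$. Hence $\ln R_k(x_1)\ge-H'\ge -H_k$.

Since $d/(N-k)\le(k+d)/N<\epsilon$, Chernoff's bound applies to $B_{N-k,d}(\epsilon)$. It gives

$$
\begin{aligned}
\ln R_k(x_0)&\ge k\ln\frac{k}{N\epsilon}+d\ln\frac{d}{N\epsilon}+(N-k-d)\ln\frac{N-k-d}{N(1-\epsilon)}\\
&=N D\Big(\frac{k+d}{N}\Big\|\epsilon\Big)-H'\ \ge\ h_k-H_k .
\end{aligned}
$$

The function $\ln R_k$ is concave, so it lies above its chord on $[x_0,x_1]$. Therefore

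$$
\int_0^1R_k\nu\ \ge\ (x_1-x_0)\,\nu(x_0)\,e^{h_k-H_k}\,\frac{1-e^{-h_k}}{h_k}.
$$

Put $\xi=N\epsilon-k-d$. If $\xi\le1/2$, then $N(1-\epsilon)\ge1/2$ and $N\epsilon\ge1$. In that case (15) would give

$$
h_k\le\xi^2\Big(\frac1{N\epsilon}+\frac1{N(1-\epsilon)}\Big)\le\frac34,
$$

which is false. Thus $\xi>1/2$, and

$$
\frac{x_1-x_0}{1-x_0}=\frac{k}{k+d}\cdot\frac{\xi}{\xi+d}\ge\frac1{(d+1)(2d+1)}\ge\frac1{6d^2}.
$$

Also, $2+\ln\frac1{1-x_0}\le2+\ln\frac{k+d}{d}\le2H_k/d$. These two estimates give $(x_1-x_0)\nu(x_0)\ge1/(12H_k^2)$.

Finally, $H_k\le g_k$, $6\le h_k\le6g_k$, and $e^{h_k-H_k}=e^5g_k^3/\beta$. It follows that

$$
\int_0^1R_k\nu\ge\frac{e^5(1-e^{-6})}{72\,\beta}>\frac2\beta .
$$

The sequence (11) is nondecreasing, and it satisfies (10) by the lower bound in (15). ∎

### Proof of Corollaries 1 and 2

Since $c_k\le\varepsilon_k^k$, the $k$th term of (5) is at most

$$
\binom Nk\varepsilon_k^kB_{N-k,d}(\varepsilon_k)
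=\sum_{i=0}^d\binom{k+i}{k}\binom N{k+i}\varepsilon_k^{k+i}(1-\varepsilon_k)^{N-k-i}
\le\binom{k+d}{k}B_{N,k+d}(\varepsilon_k). \tag{20}
$$

The last inequality is strict when $k\ge1$ and $\varepsilon_k<1$. Hence $\Psi(\varepsilon(b))\le(\bar k+1)b$, with strict inequality for $\bar k\ge1$. The left-hand side is continuous in $b$. This proves that $b^*$ exists and satisfies Corollary 1(a). The confidence statement is Theorem 1.

For part (b), take $b=(\ln\bar k)^{-4}$, which is at most $\beta$ for large $\bar k$. Suppose that $\varepsilon_k(b)$ violates (10) for some $k\le\bar k$. By (14) and the usual Gaussian tail estimate,

$$
B_{N,k+d}(\varepsilon_k(b))\ge\Phi(-\sqrt{2h_k})\ge c\,h_k^{-1/2}e^{-h_k},
$$

where $c>0$ is an absolute constant. Now $e^{H_k}\le e^d\binom{k+d}{d}$, and $g_k=O(\ln\bar k)$ for fixed $d$ and $\beta$. Equation (7) therefore gives $b\ge c'(\ln\bar k)^{-7/2}$, with $c'=c'(d,\beta)>0$. This is impossible for large $\bar k$. So (10) holds at every level, and Theorem 2 gives $b^*\ge b$.

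For Corollary 2, use the constant curve $\epsilon$ on the levels $0,\dots,k$. Then $c_j=\epsilon^j$, and collecting the terms of (5) by means of the identity in (20) gives (8). The number $w_m$ counts the initial segments of length $m$ of the monotone lattice paths from $(0,0)$ to $(d,k)$. Hence $w_m\le\binom{k+d}{k}$, and the inequality is strict for $m=0$. ∎

### A Family of Unfavorable Problems

From now on, $n=N-d$ and $Y$ is the counting process of $n$ uniform points. For $0<s<1$, define

$$
\varphi(s,y)=\mathbb P\{Y(\varepsilon_k)\le k\text{ for some }k\le\bar k\text{ with }\varepsilon_k\ge s\mid Y(s)=y\}.
$$

This function is nonincreasing in $y$, and it vanishes for $y>\bar k$.

Give each of $N$ items, independently, a uniform *type* in $\{1,\dots,d\}$ and a uniform *position* in $(0,1/d]$. A *frame* $T$ consists of one item of each type. If its positions are $t_1,\dots,t_d$, put $s_T=t_1+\dots+t_d$. An item of type $i$ *precedes* $T$ if its position is below $t_i$. Let $y_T$ be the number of items that precede $T$.

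**Lemma 2.** *For any $\varepsilon_0,\dots,\varepsilon_{\bar k}\in(0,1]$, whether or not they are monotone,*

$$
P^*(\varepsilon)\ge\mathbb E\Big[1-\prod_T\big(1-\varphi(s_T,y_T)\big)\Big].
$$

*Proof.* Fix an integer $L\ge1$. A scenario consists of a type $i$, a position $t$, and independent uniform marks $u_a\in[0,1]$, indexed by $a\in\{1,\dots,L\}^d$. Its *cell* is $c=\lceil dLt\rceil$. Put $m_a(\delta)=0$ if $c=a_i$, and $m_a(\delta)=1-u_a$ otherwise.

Choose a smooth function $\chi$ that equals one for $\|\theta\|_\infty\le1/4$ and vanishes for $\|\theta\|_\infty\ge1/2$. Choose $\eta\in(0,1/4)$ with $\eta\|\nabla^2\chi\|\le1$ everywhere. With $M=2dL$ and $q(\theta)=\sum_j(L+1-\theta_j)^2$, define

$$
\ell(\theta,\delta)=q(\theta)+\eta\sum_a m_a(\delta)\chi(\theta-a)+M\max\{\theta_i-c,0\}.
$$

The first two terms together have Hessian at least the identity. Thus $\ell$ is strongly convex, and Assumptions 1 and 2 hold.

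Fix $a$. Let $G$ contain, for each $i$, a scenario of type $i$ in cell $a_i$, and no scenario of type $i$ in a lower cell. Put $\mu=\max_{\delta\in G}m_a(\delta)$. For $\|\theta-a\|_\infty\le1/4$, the objective of (3) equals

$$
q(\theta)+\max\{\eta\mu,\ M(\theta_1-a_1),\dots,M(\theta_d-a_d)\}.
$$

At $\hat\theta=a+(\eta\mu/M)(1,\dots,1)$, all $d+1$ entries of the maximum coincide. The numbers $-\partial_jq(\hat\theta)/M$ lie in $(0,1/d]$, so zero is a subgradient at $\hat\theta$. Hence $\theta_G=\hat\theta$ and $\ell_G=q(\hat\theta)+\eta\mu$.

A scenario of type $i$ belongs to $A(G)$ exactly when $c<a_i$, or when $c>a_i$ and $u_a<1-\mu$. With $s'=\sum_i(a_i-1)/(dL)$, this gives

$$
V(G)=s'+(1-s'-1/L)(1-\mu).
$$

Condition on the types and positions, and suppose that no two scenarios share both type and cell. Almost surely, this holds for all large $L$. Given a frame $T$, let $a$ be its vector of cells, so that $s_T-1/L\le s'\le s_T$.

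Consider the $n-y_T$ scenarios that neither belong to $T$ nor precede it. For each of them put $W=s_T+(1-s_T)u_a$. These numbers are independent and uniform on $[s_T,1]$. They are also independent across frames, since different frames have different vectors $a$.

For $y_T\le k\le\bar k$, remove the scenarios that precede $T$ and the $k-y_T$ scenarios with the smallest values of $W$. By the preceding calculation, the result is almost surely a design of level exactly $k$. Its risk is at least

$$
W_{(k-y_T+1)}-1/L .
$$

For $\varepsilon_k\ge s_T$, the inequality $W_{(k-y_T+1)}>\varepsilon_k$ says that $y_T+\#\{W\le\varepsilon_k\}\le k$. Given $Y(s_T)=y_T$, the process $Y$ on $[s_T,1]$ has the same law as $y_T+\#\{W\le\cdot\}$.

Thus the frames produce failures through conditionally independent events whose probabilities tend to $\varphi(s_T,y_T)$ as $L\to\infty$. Dominated convergence proves the lemma. ∎

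### Proof of Theorem 3

The following inequality controls the probability that $Y$ is small at two different times.

**Lemma 3.** *Let $0<s\le t\le1$ and $p=1+\sqrt{s/t}$. For all integers $y$ and $k$,*

$$
\mathbb P\{Y(s)\le y,\ Y(t)\le k\}\le\big(\mathbb P\{Y(s)\le y\}\,\mathbb P\{Y(t)\le k\}\big)^{1/p}.
$$

*Proof.* Put $r=s/t$. The exponent conjugate to $p$ is $p'=1+1/\sqrt r$, and it satisfies $p'\ge p$ and $r(p'-1)=p-1$.

For one uniform variable $U$ and $\alpha\in[0,1]$, let $f=1-\alpha\mathbf 1\{U\le s\}$. Its conditional expectation given $\mathbf 1\{U\le t\}$ is $\tilde f=1-\alpha r\mathbf 1\{U\le t\}$. Bernoulli's inequality, used first with exponent $p/p'$ and then in the form $1-rv\ge(1-v)^r$, gives

$$
\begin{aligned}
\|\tilde f\|_{p'}^p
&=\big(1-t[1-(1-\alpha r)^{p'}]\big)^{p/p'}
\le1-ps\int_0^\alpha(1-rv)^{p'-1}\,\mathrm dv\\
&\le1-ps\int_0^\alpha(1-v)^{p-1}\,\mathrm dv=\|f\|_p^p .
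\end{aligned}
$$

By Hölder's inequality and homogeneity, $\mathbb E[fg]\le\|f\|_p\|g\|_p$ whenever $f$ is a nonnegative nonincreasing function of $\mathbf 1\{U\le s\}$ and $g$ is a nonnegative function of $\mathbf 1\{U\le t\}$.

Apply this inequality to the $n$ points one at a time. Taking an $L^p$ norm in one coordinate preserves monotonicity in the others, so the inequality extends to $n$ coordinates. The lemma is the case of the two indicator functions. ∎

The upper bound in (12) is Theorem 1. For the lower bound, put $K=\bar k+\Lambda\ge4$. Assume that $\Lambda>15d(d+1)\ln K$, since otherwise there is nothing to prove. In particular, $\Lambda>30d$.

*Step 1: the leading part of $\Psi$.* We have $\Psi\ge(1-\varepsilon_0)^N\ge e^{-2N\varepsilon_0}$, so $N\varepsilon_0\ge\Lambda/2$. For $1\le i\le d$, the ratio of term $i-1$ to term $i$ in $B_{N-k,d}(\varepsilon_k)$ is

$$
\frac{i(1-\varepsilon_k)}{(N-k-i+1)\varepsilon_k}\le\frac{4d}{\Lambda}.
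$$

Put $\pi_k=\mathbb P\{\tau=k\}$, with $n=N-d$. Keeping only the terms with $i=d$ in (5) and using (17) gives

$$
\Big(1-\frac{4d}\Lambda\Big)\Psi\le\binom Nd\sum_k\varepsilon_k^d\pi_k\le\Psi. \tag{21}
$$

Since $\binom Nd\varepsilon_0^d\ge(N\varepsilon_0/d)^d\ge1$, it follows that $\mathbb P\{\tau\le\bar k\}\le\Psi$. Consequently,

$$
q_k:=\mathbb P\{Y(\varepsilon_k)\le k\}\le\Psi,
\qquad
\mathbb E\,\varphi(s,Y(s))\le\Psi. \tag{22}
$$

*Step 2: truncation.* At most $(\bar k+1)^d$ frames have $y_T\le\bar k$. Put

$$
\lambda=\frac1{\Lambda(\bar k+1)^d},\qquad
\bar\varphi=\varphi\,\mathbf 1\{\varphi\le\lambda\},\qquad
S=\sum_T\bar\varphi(s_T,y_T).
$$

Then $S\le1/\Lambda$. By Lemma 2, $P^*\ge\mathbb E[1-e^{-S}]\ge(1-1/\Lambda)\,\mathbb ES$.

There are $N!/(N-d)!$ ordered choices of items for a frame. For each choice, the probability that the items have types $1,\dots,d$ and positions in $\mathrm dt_1,\dots,\mathrm dt_d$ is $\mathrm dt_1\cdots\mathrm dt_d$. Given these values, $y_T$ has the law of $Y(s_T)$. The sum $s_T$ has density $s^{d-1}/(d-1)!$ on $[0,1/d]$ under this measure. Hence

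$$
\mathbb ES\ge\binom Nd\int_0^{1/d}d\,s^{d-1}\,\mathbb E\,\bar\varphi(s,Y(s))\,\mathrm ds. \tag{23}
$$

*Step 3: the effect of truncation.* Set

$$
\rho=1-\frac{6(d+1)\ln K}{\Lambda}\in(0,1).
$$

Since $\varphi$ is monotone in $y$, the event $\varphi(s,Y(s))>\lambda$ has the form $Y(s)\le y$. By (22) and Markov's inequality, its probability is at most $\Psi/\lambda$. For $s\le\rho^2\varepsilon_k$, Lemma 3 therefore gives

$$
\mathbb P\{\tau=k,\ \varphi(s,Y(s))>\lambda\}\le e_k:=\lambda^{-1}(q_k\Psi)^{1/(1+\rho)}.
$$

The events $\{\tau=k\}$ with $\rho^2\varepsilon_k\ge s$ are disjoint, and each implies the crossing event in the definition of $\varphi(s,\cdot)$. Thus

$$
\mathbb E\,\bar\varphi(s,Y(s))\ge\sum_{k:\ \rho^2\varepsilon_k\ge s}(\pi_k-e_k).
$$

Substitution in (23) yields

$$
\mathbb ES\ge\rho^{2d}\binom Nd\sum_k\varepsilon_k^d(\pi_k-e_k). \tag{24}
$$

*Step 4: the error term.* Markov's inequality gives $q_k\le2^k(1-\varepsilon_k/2)^n$. Since $n\ge N/2$, this implies $N\varepsilon_k\le4(\bar k+\ln(1/q_k))$.

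The function $x\mapsto(\bar k+x)^de^{-x/(1+\rho)}$ decreases for $x\ge2d$, and $\ln(1/q_k)\ge\Lambda$ by (22). Hence

$$
(N\varepsilon_k)^d\,q_k^{1/(1+\rho)}\le(4K)^d\,\Psi^{1/(1+\rho)}.
$$

Now use $\bar k+1\le K$, $4\le K$, $\lambda^{-1}\le K^{d+1}$, and $2/(1+\rho)\ge1+(1-\rho)/2$. They give

$$
\binom Nd\sum_k\varepsilon_k^de_k\le K^{3d+2}\,\Psi\,e^{-(1-\rho)\Lambda/2}=\frac\Psi K\le\frac\Psi\Lambda .
$$

Combining this estimate with (21) and (24),

$$
\frac{P^*}{\Psi}\ge\Big(1-\frac1\Lambda\Big)\rho^{2d}\Big(1-\frac{4d+1}\Lambda\Big)
\ge1-\frac{4d+2}{\Lambda}-12d(d+1)\frac{\ln K}{\Lambda}.
$$

Since $4d+2\le3d(d+1)$ and $\ln K\ge1$, inequality (12) follows. ∎

### Proof of Theorem 4

Let $X$ be binomial with parameters $(m,p)$ and variance $(1+o(1))(1-\gamma)k$. Let $j=mp-(\zeta+o(1))\omega$ be an integer, where $\zeta>0$ is fixed. The deviation $mp-j$ is negligible compared with the variance. A second-order expansion of $D$, followed by (14), therefore gives

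$$
mD(j/m\|p)=(\zeta^2+o(1))\ln k,
\qquad
\mathbb P\{X\le j\}=k^{-\zeta^2+o(1)}. \tag{25}
$$

*Parts (a) and (b).* For the curve of [1],

$$
B_{N,k+d}(\varepsilon_k)=\frac{\beta}{(\bar k+1)\binom{k+d}{k}}\le k^{-(d+1)+o(1)}.
$$

Part (a) follows from (25) and monotonicity in $\varepsilon_k$.

Equality in (10) defines a nondecreasing sequence, because both $(k+d)/N$ and $h_k$ increase with $k$. Since $h_k=(d+o(1))\ln k$, the first relation in (25) proves the first claim in (b).

If $\ln\ln\bar k=o(\ln k)$, Corollary 1(b) gives $b^*=k^{o(1)}$. Then $B_{N,k+d}(\varepsilon_k(b^*))=k^{-d+o(1)}$, and (25) proves the second claim.

*Part (c).* We may assume that $\zeta>0$. Choose $\alpha$ with $\zeta^2/d<\alpha<1$, and put $\epsilon=(k+\zeta\omega)/N$. Apply Lemma 2 with $\bar k=k$, $\varepsilon_k=\epsilon$, and $\varepsilon_j=1$ for $j<k$. Only designs of level exactly $k$ can then be faulty.

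Consider the frames whose positions are all at most $k^\alpha/N$. With probability tending to one, each type has at least $k^\alpha/2$ items in this range. There are then at least $(k^\alpha/2)^d$ such frames.

By Bernstein's inequality, the expected number of these frames with $|y_T-ns_T|>\sqrt k$ is at most

$$
2k^{\alpha d}\exp\Big(-\frac{k}{2dk^\alpha+\sqrt k}\Big),
$$

which tends to zero. So, with probability tending to one, all of them satisfy $s_T\le dk^\alpha/N<\epsilon$ and $|y_T-ns_T|\le\sqrt k$.

For such a pair $(s,y)$, conditionally on $Y(s)=y$, the variable $Y(\epsilon)-y$ is binomial with parameters $n-y$ and $(\epsilon-s)/(1-s)$. Its variance is $(1+o(1))(1-\gamma)k$. The conditional mean of $Y(\epsilon)$ is

$$
n\epsilon+(y-ns)\frac{1-\epsilon}{1-s}=k+\zeta\omega+O(\sqrt k).
$$

These estimates are uniform in the frame, so (25) gives $\varphi(s_T,y_T)\ge k^{-\zeta^2+o(1)}$ uniformly. Therefore, with probability tending to one,

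$$
\sum_T\varphi(s_T,y_T)\ge k^{\alpha d-\zeta^2+o(1)}\to\infty .
$$

Lemma 2 shows that $P^*\to1$, which proves (c). ∎

## REFERENCES

[1] S. Garatti and M. C. Campi, "Modulating robustness in control design: Principles and algorithms," *IEEE Control Syst. Mag.*, vol. 33, no. 2, 2013.

[2] M. C. Campi and S. Garatti, "A sampling-and-discarding approach to chance-constrained optimization: Feasibility and optimality," *J. Optim. Theory Appl.*, vol. 148, no. 2, pp. 257–280, 2011.

[3] M. C. Campi and S. Garatti, "The exact feasibility of randomized solutions of uncertain convex programs," *SIAM J. Optim.*, vol. 19, no. 3, pp. 1211–1230, 2008.

[4] G. C. Calafiore, "Random convex programs," *SIAM J. Optim.*, vol. 20, no. 6, 2010.

[5] L. Romao, A. Papachristodoulou, and K. Margellos, "On the exact feasibility of convex scenario programs with discarded constraints," *IEEE Trans. Autom. Contr.*, vol. 68, 2023; arXiv:2003.13433.

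[6] K. L. Clarkson, B. Gärtner, J. Lengler, and M. Szedlák, "Random sampling with removal," arXiv:1512.04226.

[7] G. O. Berger, "Improved compression bounds for scenario decision making," arXiv:2501.08884, 2025.

[8] G. C. Calafiore, "Foundations and limits of risk guarantees for scenario decisions," arXiv:2612.34351.

[9] A. Carè, S. Garatti, and M. C. Campi, "Scenario min-max optimization and the risk of empirical costs," *SIAM J. Optim.*, vol. 25, no. 4, 2015.

[10] G. C. Calafiore, "Simultaneous risk certification and robustness to distributional shift for scenario decisions," arXiv:2612.41884.

[11] J. Matoušek, "On geometric optimization with few violated constraints," *Discrete Comput. Geom.*, vol. 14, pp. 365–384, 1995.

[12] H. Robbins, "Statistical methods related to the law of the iterated logarithm," *Ann. Math. Statist.*, vol. 41, pp. 1397–1409, 1970.

[13] I. Nourdin, G. Peccati, and X. Yang, "Restricted hypercontractivity on the Poisson space," *Proc. Amer. Math. Soc.*, vol. 148, 2020; arXiv:1904.08211.

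[14] S. Hanneke and A. Kontorovich, "A sharp lower bound for agnostic learning with sample compression schemes," in *Proc. Algorithmic Learning Theory*, 2019.

[15] J. von Schroeder and T. Dickhaus, "Efficient calculation of the joint distribution of order statistics," arXiv:1812.09063.

[16] Z. W. Birnbaum and F. H. Tingey, "One-sided confidence contours for probability distribution functions," *Ann. Math. Statist.*, vol. 22, pp. 592–596, 1951.

[17] A. M. Zubkov and A. A. Serov, "A complete proof of universal inequalities for the distribution function of the binomial law," *Theory Probab. Appl.*, vol. 57, 2013; arXiv:1207.3838.
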